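# Optimal Reform in Performative Policy Learning: The Price of Escaping the Impossibility of Group Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people invest in skills in response to a scoring rule, a policymaker can close the gap between two groups, and demographic parity, separation and sufficiency become compatible. Somerstep, Ritov and Sun achieved this in a Gaussian market with linear scores, which must be inaccurate to do so. We determine how much better arbitrary policies can do. The inaccuracy can be removed entirely: the Bayes-optimal score, combined with productivity floors and ceilings, is exactly fair. We compute the least surplus that a fair Bayes-optimal policy must give up, for every gap, dimension and pair of effort costs. For a small gap $\delta$ it is of order $\delta/\sqrt{\log(1/\delta)}$, or $\delta$ if no productive skill is immutable. Linear scores give up only order $\delta^2$. We also prove a lower bound, with sharp constants, on the trade-off between error and surplus over all fair policies.

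## 1 Introduction

Scores used in hiring and admissions change the people they evaluate. This matters for group fairness because the classical impossibility theorems [5, 13] assume that outcomes are distributed differently across groups, and a policy that changes outcomes can remove that difference. Somerstep, Ritov and Sun [19] turned this observation into a feasibility theorem. In a Gaussian market with both manipulable and immutable skills, they exhibit linear policies that equalize outcomes and satisfy demographic parity, separation and sufficiency at once.

Feasibility leaves the price open. A linear policy steers a group by misweighting its skills, so its predictions are worse than they could be. We ask whether this loss is necessary, and what must be paid to avoid it. We allow every policy, including discontinuous and randomized ones, and prove three results.

1. **An exact optimum.** A policy can be exactly fair while giving every worker the Bayes-optimal score. We find the cheapest such policy and a formula for its loss of surplus. The groups may differ in skills and effort costs simultaneously, a case left open in [19].
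2. **A sharp trade-off.** Suppose effort costs are equal and the productivity gap $\delta$ is small. Then the error $e$ and surplus loss $L$ of every fair policy satisfy
$$e/e_*+L/L_*\ge 1-o(1),$$
with explicit $e_*\asymp\delta$ and $L_*\asymp\delta/\sqrt{\log(1/\delta)}$. The best linear policy attains one end of this line and our policy attains the other.
3. **The role of immutable skills.** If no productive skill is immutable, linear policies cannot be fair at equal costs. Our policy still is, but it now costs order $\delta$, and every fair policy has $L+e^2\gtrsim\delta$.

Thus the accuracy of the best linear policy cannot be improved by any constant factor unless the surplus loss rises from quadratic to almost linear in the gap.

### 1.1 Related Work

The closest works are [19] and the recent paper of Penn and Patty [15]. The latter reconciles error-rate balance with predictive parity for binary behavior by attaching group-specific stakes to decisions, and studies when equal stakes suffice. Earlier, Jung et al. [11] linked equal error rates to optimal incentives. These works establish compatibility. They do not find the cheapest way to equalize outcomes under equal treatment.

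Our market belongs to the literature on strategic classification [8], performative prediction [16] and causal strategic regression [18]. Efthymiou et al. [7] study the cost of a different constraint, equal incentives for desirable effort, for linear scores. For a static population, the least excess squared error under demographic parity is the value of a Wasserstein barycenter problem [6], which is quadratic in a location gap. Theorem 3.2 is a performative counterpart in which outcomes move instead of predictions. Incentive constraints change the order of the answer.

Technically, a Bayes-optimal policy is a *delegation set* in the sense of Holmström [9]. Floors and ceilings are familiar solutions to delegation problems [1, 2], and random ceilings arise in robust delegation [10]. We borrow the Lagrangian treatment of wasted effort from Amador and Bagwell [2], and the description of mechanisms by convex value functions from Kleiner [14]. Our problem couples two populations through an equality of distributions. The new steps are to find the multiplier for that constraint, show that it is implementable, and prove optimality for the resulting Lagrangian, which need not be concave.

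## 2 Group fairness with general scoring policies

We use the Gaussian market of [19, Example 3.3], with no restriction on the form of the score.

**Example 2.1 (Causal strategic market).** Groups $g\in\{A,D\}$ have population shares $\lambda_g>0$ and *ex-ante* skills $X\sim N(\mu_g,I_d)$. A diagonal $0/1$ matrix $M$ marks the manipulable skills. A worker chooses $a\in\operatorname{range}(M)$ at cost $c_g\|a\|^2/2$, where $c_g>0$. Her *ex-post* skills are $X'=X+a$ and her productivity is $Q=\beta^TX'$. Her outcome $Y'$ is either $Q$ plus independent Gaussian noise, or $\mathrm{Ber}(\eta(Q))$ for a fixed increasing logistic function $\eta$.

A *policy* assigns the score $S=s_g(X',\omega)\in[-\infty,\infty)$. Here $\omega$ is an independent lottery that the worker sees before acting, and $-\infty$ means that she is ineligible. She maximizes her score minus her cost. We require only that this maximum is finite and attained, and that scores and responses are measurable.

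Write $\beta_m=M\beta\ne0$ and $\beta_u=\beta-\beta_m$. Rescaling productivity, scores and costs together, we take $\|\beta_m\|=1$. Put
$$\rho=\|\beta_u\|,\qquad \sigma=\sqrt{1+\rho^2},\qquad b=\rho/\sigma .$$
A worker's *surplus* is her productivity minus her cost. It is maximized by $a_g^*=\beta_m/c_g$, her response to the score $\beta^Tx$. Under these actions the productivity gap is
$$\delta=\beta^T(\mu_A-\mu_D)+1/c_A-1/c_D,$$
which we assume is positive. We center productivity so that the group means are $\alpha_A=\alpha$ and $\alpha_D=-\alpha$, where $\alpha=\delta/2$. Under any policy,
$$Q=\alpha_g+t+u+\zeta ,$$
where $t=\beta_m^T(X-\mu_g)\sim N(0,1)$ and $u=\beta_u^T(X-\mu_g)\sim N(0,\rho^2)$ are independent, $\xi=a-a_g^*$, and $\zeta=\beta_m^T\xi$.

**Definition 2.2 (Fairness, error and loss).** A policy is *fair* if $(Q,S)$ has the same law in both groups. Its *error* and *surplus loss* are
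$$e=\tfrac12\sum_g\big(\mathbb E_g(S-Q)^2\big)^{1/2},\qquad L=\sum_g\kappa_g\ell_g,$$
where $\kappa_g=\lambda_gc_g$ and $\ell_g=\frac12\mathbb E_g\|\xi\|^2$. It is a *Bayes policy* if $e=0$.

This is the fairness condition enforced in the feasibility proof of [19]. It implies equal outcome distributions, demographic parity, separation and sufficiency. For continuous outcomes it is equivalent to their conjunction. For Bayes policies, with either type of outcome, it is equivalent to demographic parity of the score.

Let $\kappa=\min_g\kappa_g$ and, for $\delta<1$, let $T=\sqrt{2\log(1/\delta)}$. Limits are taken as $\delta\to0$ with $\rho,\lambda_g,c_g$ fixed. No constant depends on the dimension or the policy.

### 2.1 Linear policies pay in accuracy

**Proposition 2.3.** *Let $c_A=c_D=c$, and consider deterministic affine scores. If $\rho=0$, none is fair. If $\rho>0$, the least error of a fair one is*
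$$e_*=\frac{c\delta}{2b},$$
*and it is attained with $L=c\delta^2/8$.*

Equal mean productivity alone forces $\mathbb E_D\zeta-\mathbb E_A\zeta=\delta$, and hence $L\ge\kappa\delta^2/4$. So this linear policy already has the best possible order of surplus loss. The question is whether its error can be reduced.

## 3 The price of equality of outcomes

### 3.1 Impossibility Results

Call a family of policies, indexed by $\delta$, *nearly fair* if the two laws of $(Q,S)$ are at Wasserstein-1 distance $o(\delta)$.

**Theorem 3.1.** *Let $c_A=c_D=c$.*

1. *If $\rho>0$, every fair or nearly fair family satisfies*
$$\frac e{e_*}+\frac L{L_*}\ge1-o(1),\qquad\text{where } L_*=\frac{\kappa\delta}{bT}.$$
2. *If $\rho=0$, there is a constant $C$ such that $\delta\le C(L+e^2)$ for every $\delta>0$ and every fair policy. If moreover $M=I$ and the policy is deterministic, then $\delta\le CL$, whatever its error.*

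The proof starts from the envelope theorem. A worker's change in productivity is the derivative of her value with respect to $t$. Gaussian integration by parts turns this derivative into a correlation with $t$, and fairness fixes the part of that correlation explained by productivity. The remainder must come from score errors or wasted effort.

### 3.2 Floors and ceilings

Consider the policy that gives the score $\beta^Tx'$ to every eligible worker. A worker in $D$ is eligible if her productivity is at least a *floor* $\underline q$. A worker in $A$ is eligible if hers is at most a *ceiling* $\overline q$. Both thresholds may depend on $u$ and $\omega$, which she cannot change.

Each worker responds by projecting $X+a_g^*$ onto the eligible set, along $\beta_m$. Writing $Q^0=\alpha_g+t+u$, we obtain
$$Q=\max(Q^0,\underline q)\ \text{ in } D,\qquad Q=\min(Q^0,\overline q)\ \text{ in } A.$$
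Everyone ends up eligible, so this is a Bayes policy.

Feasibility is now easy, even for non-Gaussian skills and any finite number of groups. Give every group a floor equal to the maximum of independent draws of $Q^0$, one from each other group. All groups then share the same productivity law. This policy is wasteful, however, and the harder task is to find the cheapest one.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$I(x)=x\Phi(x)+\phi(x),\qquad m=I/\Phi,$$
$$W_D(q)=\alpha+q-u,\qquad W_A(q)=\alpha-q+u.$$
For $p\ge0$, define
$$\Psi_q(p)=\sum_g\mathbb E\min\big\{p\,\Phi(W_g(q)),\ \kappa_gI(W_g(q))\big\}-p .$$

**Theorem 3.2.** *For every $\delta>0$, $\rho\ge0$, and all costs and population shares, the least surplus loss of a fair Bayes policy is exactly*
$$\Lambda(\delta)=\int_{\mathbb R}\max_{p\ge0}\Psi_q(p)\,dq .$$
*Let $p(q)$ be the maximizer. If $\rho>0$, the minimum is attained by the deterministic thresholds*
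$$\underline q(u)=\sup\{q:\kappa_Dm(W_D(q))<p(q)\},\qquad \overline q(u)=\inf\{q:\kappa_Am(W_A(q))<p(q)\}.$$
*If $\rho=0$, it is attained by random floors and ceilings.*

To make the two distribution functions agree at $q$, some workers in $D$ must be raised past $q$, or some in $A$ lowered past it. Given $u$, this costs $\kappa_gm(W_g(q))$ per worker moved. The optimal policy moves the cheapest workers first, up to the price $p(q)$. The theorem says that these choices are consistent across levels $q$, and that no other eligible set does better.

### 3.3 Sharpness of the bounds

**Corollary 3.3.** *If $\rho>0$, then $\Lambda(\delta)=(1+o(1))L_*$. If $\rho=0$, then*
$$\frac{\Lambda(\delta)}{\delta}\longrightarrow\int\min\{\kappa_Dm(q),\kappa_Am(-q)\}\,\phi(q)\,dq>0 .$$

The logarithm comes from targeting. Immutable skills let the policymaker set a floor that binds only when $t<-x$, where the average shortfall is about $1/x$. There are enough such workers only while $x\le(1+o(1))bT$.

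**Corollary 3.4.** *Let $c_A=c_D$ and $\rho>0$. For every $r\in[0,1]$ there is a nearly fair family with $e/e_*\to r$ and $L/L_*\to1-r$. For $r\in\{0,1\}$ it can be taken exactly fair.*

So the line in Theorem 3.1 is the exact asymptotic frontier for nearly fair policies. Finally, the order of $\Lambda$ is not a consequence of matching entire distributions.

**Corollary 3.5.** *With binary outcomes, every family of Bayes policies that merely equalizes the base rates $\mathbb E_gY'$ has $L=\Omega(\Lambda(\delta))$.*

## 4 Summary and discussion

Escaping the impossibility of group fairness can be paid for in accuracy or in surplus. We found the exact price when accuracy is preserved, and the asymptotic exchange rate between the two.

The optimal Bayes policy is a benchmark rather than a recommendation. It holds some advantaged workers back, and its eligibility rules depend on group membership. Since every worker complies, the joint law of outcomes and scores reveals nothing about that dependence. This reinforces the warning of [15] that statistical criteria can be met by moving unequal treatment elsewhere.

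The constructions assume observed skills and no exit from the market. Replacing ineligibility by a finite penalty changes the behavior of workers whose cost of compliance exceeds the penalty. The lower bounds cover finite penalties as they stand. We leave open the price under noisy skill assessments, and whether exactly fair policies attain the interior of the frontier.

## A Preliminaries and Section 2 Proofs

We use three published facts.

* The normal hazard rate $\nu=\phi/(1-\Phi)$ satisfies $0<\nu'<1$ and $\nu''>0$ [17].
* If a set has standard Gaussian measure $\Phi(x)$, its Euclidean $\epsilon$-neighborhood has measure at least $\Phi(x+\epsilon)$ [3].
* If $Z$ is standard Gaussian and $f$ is locally Lipschitz, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ [4].

By the first fact, $\phi/\Phi$ is decreasing, and $m(x)=x+\nu(-x)$ is an increasing convex bijection from $\mathbb R$ to $(0,\infty)$. Differentiation gives
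$$m'=1-m\phi/\Phi=1+xm-m^2. \tag{A.1}$$
Since $m'>0$, it follows that $m(-x)<1/x$ for $x>0$.

Let $y=(t+u)/\sigma$, and let $v=\beta_m-\beta/\sigma^2$ be the projection of $\beta_m$ onto $\beta^\perp$. Then $\|v\|=b$ and $Mv=b^2\beta_m$. If $b>0$, put $w=v^T(X-\mu_g)/b$. If $b=0$, let $w$ be an auxiliary standard normal variable. In both cases $y$ and $w$ are independent standard normals, and
$$t=y/\sigma+bw. \tag{A.2}$$

**Proof of Proposition 2.3.** An affine score with slope $\theta_g$ induces the action $M\theta_g/c$. Equal means of $Q$ require $\beta_m^T(\theta_D-\theta_A)=c\delta$. Equal covariances of $Q$ and $S$ require $\beta^T(\theta_D-\theta_A)=0$. Therefore
$$c\delta=v^T(\theta_D-\theta_A)\le b\sum_g\|\theta_g-\beta\|\le2be .$$
This is impossible if $b=0$, and otherwise gives $e\ge e_*$.

For equality, take $\theta_g=\beta-c\alpha_gv/b^2$, with intercepts that center $S-Q$. Then $\xi=-\alpha_g\beta_m$, $Q=\sigma y$ and $S-Q=-c\alpha_gw/b$. This policy is fair and has the stated error and loss. ∎

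The next lemma is the usual envelope formula [12].

**Lemma A.1.** *Let $R=(S-Q)/c_g$ and $U=R-\|\xi\|^2/2$. Condition on $g$, $\omega$ and $X-t\beta_m$, which fixes $u$ and leaves $t$ standard normal. Then $U(t)+t^2/2$ is convex, and $U'=\zeta$ almost everywhere.*

*Proof.* Completing the square in the worker's objective gives
$$U=\max_{x'\in X+\operatorname{range}(M)}\Big\{\frac{s_g(x',\omega)-\beta^Tx'}{c_g}-\frac12\|x'-X-a_g^*\|^2\Big\}.$$
The feasible set does not depend on $t$. Hence $U+t^2/2$ is a finite-valued maximum of affine functions of $t$, and the chosen action supplies the subgradient $t+\zeta$. ∎

## B Proof of the impossibility results

Write $\bar x=\max(-1,\min(x,1))$ and $\varepsilon_g^2=\mathbb E_g\bar R^2$.

**Lemma B.1.** *Let $H\in C^2$ have bounded first and second derivatives, and suppose $h(x)=xH'(x)-H''(x)$ is bounded and Lipschitz. Put*
$$\Gamma=\sigma H(Q/\sigma)-h(Q/\sigma)\bar R/\sigma .$$
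*For every policy, group and $T>0$,*
$$\big|\mathbb E_g\Gamma-\sigma\mathbb EH(y)-\alpha_g\mathbb EH'(y)\big|\le b\|H'\|_\infty\big(\varepsilon_g+T\ell_g+\mathbb E(|w|-T)_+\big)+C_H(\delta^2+\ell_g+\varepsilon_g^2).$$

*Proof.* Assume $\ell_g<\infty$, and put $n=\min(\|\xi\|^2/2,1)$. Then $|\bar U|\le|\bar R|+n$, so $\mathbb E\bar U^2\le2\varepsilon_g^2+2\ell_g$. Taylor's theorem gives
$$\sigma H(Q/\sigma)=\sigma H(y)+H'(y)(\alpha_g+\zeta)+O(\delta^2+\zeta^2).$$
Apply Gaussian integration by parts in $t$ to $H'(y)\bar U$. By Lemma A.1 and (A.2),
$$\mathbb E\big[H'(y)\zeta\mathbf 1_{\{|U|<1\}}\big]=\mathbb E[h(y)\bar U]/\sigma+b\,\mathbb E[wH'(y)\bar U].$$
Removing the indicator changes the left side by $O(\mathbb E|\zeta\bar U|)$. Replacing $h(y)\bar U$ by $h(Q/\sigma)\bar R$ changes the right side by $O(\mathbb E[(\delta+|\zeta|)|\bar U|]+\ell_g)$. By Cauchy–Schwarz, both changes are $O(\delta^2+\ell_g+\varepsilon_g^2)$. Finally,
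$$\mathbb E|w\bar U|\le\varepsilon_g+\mathbb E[|w|n]\le\varepsilon_g+T\ell_g+\mathbb E(|w|-T)_+ .\qquad∎$$

**Proof of Theorem 3.1.** Take $H'(x)=\exp(-\gamma x^2/2)$ with $\gamma>0$. Since costs are equal, $\Gamma$ is the same Lipschitz function of $(Q,S)$ in both groups.

(1) Near fairness gives $\mathbb E_A\Gamma-\mathbb E_D\Gamma=o(\delta)$. With $T=\sqrt{2\log(1/\delta)}$ we also have $\mathbb E(|w|-T)_+=o(\delta)$. Applying Lemma B.1 to both groups and dividing by $\delta$ yields
$$(1+\gamma)^{-1/2}\le\frac e{e_*}+\frac L{L_*}+C_\gamma\frac{\delta^2+L+e^2}{\delta}+o(1).$$
Along any sequence with $e/e_*+L/L_*\le1$, the third term tends to zero. Letting $\gamma\to0$ proves the claim.

(2) Take $\gamma=1$. Now $b=0$ and $\mathbb E_A\Gamma=\mathbb E_D\Gamma$. Using $\delta^2\le4L/\kappa$, the lemma gives
$$\delta\le C(L+\varepsilon_A^2+\varepsilon_D^2).$$
This proves the first assertion, since $\varepsilon_A+\varepsilon_D\le2e/c$.

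If $M=I$ and the policy is deterministic, the argument of Lemma A.1 applies in every direction. So $U$ is a locally Lipschitz function of $X$ with gradient $\xi$ almost everywhere. Subtract a common constant from all scores so that $\mathbb E_AU=0$; this changes neither behavior nor fairness. The Poincaré inequality gives $\mathbb E_AU^2\le2\ell_A$. Since $|\bar R|\le|U|+n$, fairness gives $\varepsilon_D^2=\varepsilon_A^2\le6\ell_A$. Hence $\delta\le CL$. ∎

## C Proof of Theorem 3.2

### C.1 The price function

Put
$$\Delta(q)=\sum_g\mathbb E\Phi(W_g(q))-1=\Phi\Big(\frac{q+\alpha}\sigma\Big)-\Phi\Big(\frac{q-\alpha}\sigma\Big).$$
This is the difference between the two distribution functions of $Q^0$, and its integral is $\delta$. We can rewrite
$$\Psi_q(p)=p\Delta(q)-\sum_g\mathbb E\big[\Phi(W_g)(p-\kappa_gm(W_g))_+\big]. \tag{C.1}$$

**Lemma C.1.** *The maximizer $p(q)$ is unique, positive, locally Lipschitz, and at most $m(\alpha)\max_g\kappa_g$. With $\tau_g=m^{-1}(p/\kappa_g)$, the functions $q-\tau_D(q)$ and $q+\tau_A(q)$ are nondecreasing.*

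*Proof.* The function $\Psi_q$ is concave, with right derivative
$$\sum_g\mathbb E[\Phi(W_g);\ \kappa_gm(W_g)>p]-1.$$
At $p=0$ this equals $\Delta(q)>0$. For $p\ge m(\alpha)\max_g\kappa_g$ it is negative, because $W_A+W_D=2\alpha$ makes the two events disjoint.

If $\rho=0$, the maximizer is $p(q)=\min_g\kappa_gm(W_g(q))$. Let $q_0$ be the point where the two terms cross. For $q\le q_0$, we have $\tau_D=\alpha+q$ and $\tau_A$ increases. For $q\ge q_0$, we have $\tau_A=\alpha-q$ and $\tau_D$ decreases. The claims follow.

Now let $\rho>0$, and define $F(x,\tau)=\mathbb E[\Phi(x+u);\,x+u>\tau]$. This function is smooth and $F_\tau<0$. So $p$ is the unique solution of
$$F(\alpha+q,\tau_D)+F(\alpha-q,\tau_A)=1, \tag{C.2}$$
and is smooth in $q$. With $j=\phi\circ\Phi^{-1}$, we claim that
$$F_x+F_\tau\le j(F)/\sigma\le F_x. \tag{C.3}$$

For the first inequality, use twice that $\phi/\Phi$ is decreasing, together with $F\le\Phi(x/\sigma)$:
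$$F_x+F_\tau=\mathbb E[\phi(x+u);\,x+u>\tau]\le F\,\frac{\mathbb E\phi(x+u)}{\mathbb E\Phi(x+u)}=\frac F\sigma\,\frac{\phi(x/\sigma)}{\Phi(x/\sigma)}\le\frac{j(F)}\sigma .$$
For the second, $F$ is the standard Gaussian measure of the planar set
$$\{(t,z):t-\rho z\le x,\ -\rho z<x-\tau\}.$$
Its $\epsilon/\sigma$-neighborhood lies in the corresponding set for $x+\epsilon$. Gaussian isoperimetry gives $F(x+\epsilon,\tau)\ge\Phi(\Phi^{-1}(F)+\epsilon/\sigma)$, and we differentiate at $\epsilon=0$.

Use superscripts $D$ and $A$ for the two terms of (C.2). Differentiating that equation gives
$$F_x^D+F_\tau^D\tau_D'-F_x^A+F_\tau^A\tau_A'=0.$$
Both $\tau_g'$ have the sign of $p'$. If $\tau_D'>1$, then $\tau_A'>0$, and so
$$0<(F_x+F_\tau)^D-F_x^A\le\big(j(F^D)-j(F^A)\big)/\sigma=0,$$
where we used $j(r)=j(1-r)$. This contradiction shows that $\tau_D'\le1$. Symmetrically, $\tau_A'\ge-1$. ∎

### C.2 The construction

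Write $\pi_D(q)=\mathbb P(\underline q>q\mid u)$ and $\pi_A(q)=\mathbb P(\overline q<q\mid u)$.

If $\rho>0$, use the thresholds in the theorem, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Since $p$ is bounded, $\underline q<\infty$ and $\overline q>-\infty$. The monotonicity and continuity in Lemma C.1 give $\pi_g(q)=\mathbf 1\{W_g(q)<\tau_g(q)\}$.

If $\rho=0$, draw the thresholds so that
$$\pi_D(q)=\frac{\Delta(q)}{\Phi(\alpha+q)}\mathbf 1_{\{q<q_0\}},\qquad \pi_A(q)=\frac{\Delta(q)}{\Phi(\alpha-q)}\mathbf 1_{\{q>q_0\}}.$$
This is possible because log-concavity of $\Phi$ makes $\pi_D$ nonincreasing and $\pi_A$ nondecreasing.

In both cases, $\pi_g=1$ where $\kappa_gm(W_g)<p$, and $\pi_g=0$ where $\kappa_gm(W_g)>p$. Moreover, for almost every $q$,
$$\sum_g\mathbb E[\pi_g\Phi(W_g)]=\Delta(q). \tag{C.4}$$
For $\rho>0$ this is (C.2). It follows that
$$\mathbb P_D(Q\le q)+\mathbb P_A(Q\ge q)=\sum_g\mathbb E[(1-\pi_g)\Phi(W_g)]=1$$
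for almost every $q$, so the policy is fair.

To compute its loss, use $\frac12(\underline q-Q^0)_+^2=\int(q-Q^0)_+\mathbf 1_{\{\underline q>q\}}dq$ and the mirror identity for $A$. Since $\mathbb E(x-t)_+=I(x)$, equations (C.4) and (C.1) give
$$L=\int\sum_g\kappa_g\mathbb E[\pi_gI(W_g)]\,dq=\int\Psi_q(p(q))\,dq=\Lambda(\delta).$$

### C.3 A one-dimensional inequality

**Lemma C.2.** *Let $\psi$ be locally Lipschitz, with $t-\psi(t)$ nonnegative and nondecreasing, and put $\chi=m\circ\psi$. Suppose $U+t^2/2$ is convex, $U\le-(U')^2/2$ almost everywhere, and $\mathbb E|U(t)|<\infty$ for $t\sim N(0,1)$. Then*
$$\mathbb E\int_t^{t+U'(t)}\chi(x)\,dx\le-\mathbb EU(t).$$

*Proof.* The left side is well defined because $0<\chi(x)\le m(x)\le1+|x|$ and $\mathbb E(U')^2<\infty$. Define $J=\Phi-\chi\phi$ and
$$K(t,z)=I(z)-I(t)-J(t)(z-t)-\chi(z)\big(\Phi(z)-\Phi(t)\big).$$

*Step 1: $J$ is nondecreasing.* Since $\psi'\le1$ and $\psi(t)\le t$, equation (A.1) gives, almost everywhere,
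$$J'/\phi=1-\chi'+t\chi\ge1-m'(\psi)+\psi\,m(\psi)=m(\psi)^2\ge0 .$$

*Step 2: $K\ge0$.* Direct computation gives
$$\frac{K(t,t+x)}{\phi(t)}=\chi(t)x-\int_0^x[\chi(t+x)-x+r]\exp(-tr-r^2/2)\,dr. \tag{C.5}$$
In the special case $\chi=m$, equation (A.1) gives $K(t,z)=\Phi(t)[m(z)-m(t)-m'(t)(z-t)]$, which is nonnegative by convexity.

For general $\chi$, fix $t$ and $x$, and put $t_0=\psi(t)$, $k=t-t_0\ge0$, and
$$f(r)=[m(t_0+x)-x+r]\exp(-t_0r-r^2/2).$$
The special case, applied at $t_0$, says that $\int_0^xf\le m(t_0)x$. Also, $\chi(t+x)\le m(t_0+x)$ when $x\ge0$, and the reverse holds when $x\le0$. By (C.5), it therefore suffices to show
$$\int_0^xf(r)\exp(-kr)\,dr\le m(t_0)x.$$
If $x<0$, then $f>0$ and $\exp(-kr)\ge1$ on $[x,0]$, so this oriented integral is at most $\int_0^xf$. If $x>0$, let $r_0=(x-m(t_0+x))_+$. On $[0,x]$, the function $f$ is negative before $r_0$ and positive after it. The integral is then at most $\exp(-kr_0)\int_0^xf\le m(t_0)x$.

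*Step 3: integration along the response.* Let $\zeta$ be the right derivative of $U$. Then $z(t)=t+\zeta(t)$ is nondecreasing, and $U\le-\zeta^2/2$ everywhere by right continuity. Put $P(t,z)=\int_t^zK(t,r)\,dr$, which is nondecreasing in $z$ by Step 2. Wherever $\chi$ is differentiable,
$$\partial_tP(t,z)=\phi(t)\Big[\int_t^z\chi-\chi(t)(z-t)\Big]-\tfrac12J'(t)(z-t)^2 .$$
By Step 1, $-J'\zeta^2/2\ge J'U=\phi U-(\chi\phi)'U$. Hence, almost everywhere,
$$\partial_tP(t,z(t))\ge\phi\Big[\int_t^{z(t)}\chi+U\Big]-(\chi\phi U)' .$$
On each interval of a partition, monotonicity in $z$ gives
$$P(t_{i+1},z(t_{i+1}))-P(t_i,z(t_i))\ge\int_{t_i}^{t_{i+1}}\partial_tP(t,z(t_i))\,dt.$$
Sum these inequalities and let the mesh tend to zero, using dominated convergence. With $B(t)=P(t,z(t))+\chi(t)\phi(t)U(t)$, we obtain
$$\int_{t_-}^{t_+}\phi\Big[\int_t^{z(t)}\chi+U\Big]dt\le B(t_+)-B(t_-). \tag{C.6}$$

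*Step 4: boundary terms.* For $z\ge t$ we have $K(t,z)\le(1-J(t))(z-t)$, while $P\le0$ for $z\le t$. Thus $P(t,z(t))\le(1-J)|U|$, and so $B\le(1-\Phi)|U|$.

For $z\le t\le0$ we have $\chi(z)\le m(0)<1$, so $K(t,z)\le\Phi(t)(t-z+1)$. Also $P\ge0$ for $z\ge t$. Thus, for $t\le0$,
$$B\ge-\Phi\cdot(\zeta^2/2+|\zeta|)-\phi|U|\ge-C\phi\cdot(1+|U|).$$
Here we used $\Phi(-|t|)\le2\phi(t)$, which also gives $B\le2\phi|U|$ for $t\ge0$. The function $\phi\cdot(1+|U|)$ is integrable, so it tends to zero along some sequences $t_\pm\to\pm\infty$. Passing to the limit in (C.6) proves the lemma. ∎

### C.4 Optimality

Take any fair Bayes policy with $L<\infty$. Let $V$ be an antiderivative of the bounded function $p$.

In group $D$, condition as in Lemma A.1. Since $R=0$, we have $U=-\|\xi\|^2/2\le-(U')^2/2$. So $U$ satisfies the hypotheses of Lemma C.2 for almost every value of the conditioning variables. Put
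$$\psi(x)=\min\{x,\ \tau_D(u-\alpha+x)\}.$$
By Lemma C.1, $x-\psi(x)$ is nonnegative and nondecreasing. Moreover,
$$p(u-\alpha+x)=\kappa_D\chi(x)+\big(p(u-\alpha+x)-\kappa_Dm(x)\big)_+ .$$
Integrate this identity from $t$ to $t+\zeta$ and take expectations. Lemma C.2 bounds the first term. The second term is at most its integral from $t$ to $\infty$. Substituting $x=W_D(q)$ gives
$$\mathbb E_D[V(Q)-V(Q^0)]\le\kappa_D\ell_D+\int\mathbb E\big[\Phi(W_D)(p-\kappa_Dm(W_D))_+\big]dq .$$
The same argument applies to group $A$ after reflecting $t$, $u$ and $Q$, because $q+\tau_A(q)$ is nondecreasing. It gives
$$\mathbb E_A[V(Q^0)-V(Q)]\le\kappa_A\ell_A+\int\mathbb E\big[\Phi(W_A)(p-\kappa_Am(W_A))_+\big]dq .$$
Both integrals are finite, by (C.1) and $\Psi_q(p(q))\ge0$.

Add the two inequalities. Fairness cancels the terms in $V(Q)$, and $\mathbb E_AV(Q^0)-\mathbb E_DV(Q^0)=\int p\Delta$. By (C.1), we conclude that $L\ge\Lambda(\delta)$. ∎

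## D Proofs of the corollaries

**Proof of Corollary 3.3.** If $\rho=0$, then $\Lambda=\int p\Delta$ with $p=\min_g\kappa_gm(W_g)$. The claim follows because $p$ is uniformly bounded, converges pointwise, and $\Delta/\delta\to\phi$ in $L^1$.

Let $\rho>0$. The proof of Theorem 3.1(1) gives $\Lambda\ge(1-o(1))L_*$. Equal costs are not needed here, because $R=0$ makes $\Gamma$ a function of $Q$ alone.

For the upper bound, fix $k\in(0,1)$ and put $x=kbT$. Uniformly over $|q|\le\sqrt T$ and both groups,
$$\mathbb E[\Phi(W_g);\,W_g<-x]\ge\Phi(-x-1)\,\mathbb P(-x-1<W_g<-x)=\exp\Big(-(1+o(1))\frac{x^2}{2b^2}\Big).$$
The right side equals $\delta^{k^2+o(1)}$, which eventually exceeds $\delta\ge\Delta(q)$. So (C.4) forces $\tau_g(q)<-x$ for both groups. Hence $p(q)\le\kappa m(-x)\le\kappa/x$.

The function $\Delta/\delta$ is the density of $\sigma y$ plus an independent uniform variable on $[-\alpha,\alpha]$. Its mass on $|q|>\sqrt T$ is therefore $o(1/T)$. Since $p$ is uniformly bounded,
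$$\Lambda\le\int p\Delta\le\frac{\kappa\delta}{kbT}+o(\delta/T).$$
Let $k\to1$. ∎

**Proof of Corollary 3.4.** Proposition 2.3 and Corollary 3.3 give the endpoints. For $0<r<1$, use the affine scores from the proof of Proposition 2.3 with $r\alpha_g$ in place of $\alpha_g$. They reduce the gap to $(1-r)\delta$. Then impose the floors and ceilings of Theorem 3.2 for that remaining gap. The law of $Q$ is now exactly the same in both groups.

Let $\tilde\zeta$ be the additional movement along $\beta_m$ caused by the thresholds. Then
$$\xi=(\tilde\zeta-r\alpha_g)\beta_m,\qquad S-Q=-\frac{cr\alpha_g}{b}(w+b\tilde\zeta),\qquad \sum_g\frac{\kappa_g}2\mathbb E_g\tilde\zeta^2=\Lambda((1-r)\delta).$$
By Corollary 3.3 and $\delta^2=o(L_*)$, we have $e/e_*\to r$ and $L/L_*\to1-r$.

It remains to check near fairness. Given $u$, the variable $|\tilde\zeta|$ has the law of $(x-t)_+$ for some $x=x(u)$. Its second moment is positive and increasing in $x$, so $\mathbb E_g\tilde\zeta^2\to0$ forces $x\to-\infty$ in probability. Thus $\mathbb P_g(\tilde\zeta\ne0)\to0$.

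In each group, the law of $\big(Q,(S-Q)/(re_*)\big)$ therefore converges in total variation to that of $(\sigma y,w)$. The first marginals agree exactly. So we can couple the groups with equal values of $Q$, and with second coordinates that agree with probability $1-o(1)$. Those coordinates are bounded in $L^2$, so the coupled scores differ by $o(e_*)=o(\delta)$ in $L^1$. ∎

**Proof of Corollary 3.5.** Apply Lemma B.1 with $H(x)=\eta(\sigma x)$. For a Bayes policy, $\varepsilon_g=0$ and $\Gamma=\sigma\eta(Q)$. Equal base rates therefore mean $\mathbb E_A\Gamma=\mathbb E_D\Gamma$, and the lemma gives
$$\delta\,\mathbb EH'(y)\le C(1+bT)L+o(\delta).$$
Since $\mathbb EH'(y)>0$, we obtain $L=\Omega(\delta/(1+bT))$. By Corollary 3.3, this is the order of $\Lambda(\delta)$. ∎
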